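# A one-estimate proof of existence for a planning problem combining optimal control and optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the planning problem of Carlier and Lachapelle, an optimal transport problem whose cost is the value function of a controlled diffusion. Their theorem gives an optimal plan of finite cost when the control space is compact, the dynamics are Lipschitz, the costs are nonnegative with polynomially growing local Lipschitz constants, and the marginals have the corresponding moments. We give a short, complete proof under the same assumptions. One supermartingale replaces the separate moment and stability estimates, and the Hölder inequality that combines them. We also prove directly their comparison of the coupled and decoupled problems, in the deterministic setting with compactly supported marginals, an atomless first marginal and a continuous value function.

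**Keywords:** optimal transport, optimal control, Lyapunov function.

## 1 Introduction

The Monge-Kantorovich problem asks for the cheapest coupling of two given probability measures. If the cost is nonnegative and continuous, a solution exists by a compactness argument of a few lines (see Villani [11], Theorem 4.1). When the cost is itself the value of an optimization problem, the real task is to show that it is regular enough for this argument, and small enough for the minimum to be finite.

This happens in the model of Carlier and Lachapelle [2]. A firm matches workers of type $x$ with tasks of type $y$, and may then change both types over time by costly actions such as training. In the *coupled* case, each pair has its own control, so the cost of a match is the value $v(x,y)$ of a stochastic control problem. Theorem 2.1 of [2] states that, under the Lipschitz and moment assumptions recalled in paragraph 2.1, an optimal plan exists and has finite cost. The proof there gives the compactness argument, and refers to Fleming and Soner [4] for the growth and continuity of $v$. The usual derivation of these properties (see also Krylov [7]) has three parts: moment bounds for one trajectory, a stability bound for the difference of two trajectories, and Hölder's inequality to combine them.

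We replace these three parts by one. Given two trajectories $Z$ and $Z'$ with the same control and the same noise, and $\varepsilon>0$, consider

$$\xi=\Big(1,\ Z,\ Z',\ \frac{Z-Z'}{\varepsilon}\Big).$$

In terms of $\xi$, all the assumptions become homogeneous bounds. The coefficients of $\xi$ are $O(|\xi|)$. The costs and their increments divided by $\varepsilon$ are both $O(|\xi|^k)$, where $k$ is the growth exponent. Moreover $|\xi|\geq1$, so Itô's formula applies to $|\xi|^k$ for every real $k\geq1$. Applying it once gives both the growth and the continuity of $v$. The argument uses no other exponent, and neither Hölder's inequality, the Burkholder-Davis-Gundy inequality nor Gronwall's lemma. The compactness step remains the classical one.

The ingredients have a long history. Bounding moments by a Lyapunov supermartingale is the method of Khasminskii [6], and difference quotients of trajectories are standard in the study of dependence on initial data [7]. The closest work we know is that of Cox, Hutzenthaler and Jentzen [3] who, following Ichikawa and Maslowski, apply Itô's formula to functions of two trajectories, such as $|z-z'|^2(1+|z|^q+|z'|^q)$. Such a function vanishes on the diagonal and leaves growth to a separate estimate. Our contribution is the choice of $\xi$, which lets one computation do all the work.

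Section 2 contains the proof of the existence theorem. Section 3 is a complement on the *decoupled* case, where the control may depend on the worker only. We prove there the other general result of [2], its Proposition 3.1, without quoting the density of transport maps among transport plans.

## 2 The coupled case

### 2.1 The optimization problem

The setting is that of [2]. Fix $T>0$, a compact metric space $U$, and a standard $2d$-dimensional Brownian motion $W$ on a filtered probability space. Let $\mathcal U$ be the set of progressively measurable $U$-valued processes. For $u\in\mathcal U$ and $z=(x,y)\in\mathbb R^{2d}$, the state $Z=Z^{z,u}$ is the strong solution of

$$dZ_t=b(Z_t,u_t)\,dt+\sigma(Z_t,u_t)\,dW_t,\qquad Z_0=z. \tag{2.1}$$

The drift $b$, the $2d\times 2d$ matrix $\sigma$, the running cost $c\geq0$ and the terminal cost $\phi\geq0$ are continuous. Matrices carry the Hilbert-Schmidt norm. For some $K_1$, $K_2$ and $k\geq1$, and for all $z,z'\in\mathbb R^{2d}$ and $a\in U$, we require

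$$|b(z,a)-b(z',a)|+|\sigma(z,a)-\sigma(z',a)|\leq K_1|z-z'|, \tag{2.2}$$

$$|c(z,a)-c(z',a)|+|\phi(z)-\phi(z')|\leq K_2|z-z'|\big(1+|z|^{k-1}+|z'|^{k-1}\big). \tag{2.3}$$

The initial distributions of $x$ and $y$ are Borel probability measures $\mu_0$ and $\nu_0$ on $\mathbb R^d$ with

$$\int|x|^k\,d\mu_0(x)+\int|y|^k\,d\nu_0(y)<+\infty, \tag{2.4}$$

and $\Pi(\mu_0,\nu_0)$ is the set of their couplings. Define

$$F(z,u):=\mathbb E\Big(\int_0^Tc(Z^{z,u}_t,u_t)\,dt+\phi(Z_T^{z,u})\Big),\qquad v(z):=\inf_{u\in\mathcal U}F(z,u).$$

The function $v$ is written $v(0,\cdot)$ in [2]. The planning problem is

$$\inf_{\gamma\in\Pi(\mu_0,\nu_0)}I(\gamma),\qquad I(\gamma):=\int v\,d\gamma. \tag{2.5}$$

### 2.2 Existence

Besides Itô's formula, we use two basic facts. A nonnegative local martingale starting from a constant is a supermartingale (Fatou's lemma). A tight sequence of probability measures on $\mathbb R^{2d}$ has a subsequence converging narrowly, that is, against bounded continuous functions (Prokhorov's theorem).

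**Theorem 2.1** (Carlier and Lachapelle). *In the setting of paragraph 2.1, problem (2.5) has a minimizer and its minimum is finite.*

*Proof.* **The estimate.** Let

$$m:=\max_{a\in U}\big(|b(0,a)|+|\sigma(0,a)|+c(0,a)+\phi(0)\big).$$

Fix $z,z'\in\mathbb R^{2d}$, $u\in\mathcal U$ and $\varepsilon>0$. Put $Z=Z^{z,u}$, $Z'=Z^{z',u}$ and

$$\xi_t:=\big(1,\ Z_t,\ Z_t',\ (Z_t-Z_t')/\varepsilon\big)\in\mathbb R^{1+6d}.$$

Each of the four blocks has norm at most $|\xi_t|$. Thus, writing $d\xi_t=B_t\,dt+\Sigma_t\,dW_t$ and applying (2.2) block by block,

$$|B_t|+|\Sigma_t|\leq 2m+K_1\big(|Z_t|+|Z_t'|+|Z_t-Z'_t|/\varepsilon\big)\leq K|\xi_t|,\qquad K:=2m+3K_1.$$

The function $|\xi|^k$ is smooth away from $0$, and $|\xi_t|\geq1$. Its gradient has norm $k|\xi|^{k-1}$. Its Hessian has eigenvalues $k|\xi|^{k-2}$ and $k(k-1)|\xi|^{k-2}$, both at most $k^2|\xi|^{k-2}$. By Itô's formula, the drift of $|\xi_t|^k$ is therefore at most $\lambda|\xi_t|^k$, where $\lambda:=kK+k^2K^2/2$. Hence $e^{-\lambda t}|\xi_t|^k$ lies below a local martingale, necessarily nonnegative, that starts from $|\xi_0|^k$. It follows that

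$$\mathbb E|\xi_t|^k\leq e^{\lambda T}|\xi_0|^k,\qquad t\in[0,T]. \tag{2.6}$$

**The value function.** Let $g$ be either $c(\cdot,u_t)$ or $\phi$. Applying (2.3) to the pairs $(Z_t,0)$ and $(Z_t,Z_t')$ gives

$$0\leq g(Z_t)\leq(m+3K_2)|\xi_t|^k,\qquad |g(Z_t)-g(Z_t')|\leq3K_2\,\varepsilon\,|\xi_t|^k.$$

So by (2.6), with $C:=(T+1)(m+3K_2)e^{\lambda T}$,

$$0\leq F(z,u)\leq C|\xi_0|^k,\qquad |F(z,u)-F(z',u)|\leq C\varepsilon|\xi_0|^k.$$

The bounds do not depend on $u$, so they also hold for $v$. In the first, take $z'=z$. In the second, for $z'\neq z$, take $\varepsilon=|z-z'|$. We obtain

$$0\leq v(z)\leq C(1+2|z|^2)^{k/2},\qquad |v(z)-v(z')|\leq C|z-z'|\,(2+|z|^2+|z'|^2)^{k/2}.$$

Thus $v$ is continuous and, by (2.4), every plan has finite cost.

**The minimizer.** Let $(\gamma_n)$ be a minimizing sequence. It is tight because its marginals are fixed. Passing to a subsequence, it converges narrowly to some $\overline\gamma$, which has the same marginals. For every $M>0$,

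$$\int\min(v,M)\,d\overline\gamma=\lim_n\int\min(v,M)\,d\gamma_n\leq\lim_n I(\gamma_n)=\inf_{\Pi(\mu_0,\nu_0)} I.$$

By monotone convergence as $M\to\infty$, the plan $\overline\gamma$ is optimal. □

**Remark 2.2.** The same computation gives the exponent $k-1$ in the Lipschitz bound quoted in [2]. For $z\ne z'$, set $r:=(1+|z|^2+|z'|^2)^{1/2}$ and choose $\varepsilon=|z-z'|/r$. Then $|\xi_0|=\sqrt2\,r$, so

$$|v(z)-v(z')|\leq 2^{k/2}C\,|z-z'|\,r^{k-1}.$$

## 3 The decoupled case

Following [2], we now take deterministic dynamics $\dot X=u$, keep $y$ constant, and suppose that $\mu_0$ and $\nu_0$ have compact support. A path $X\in W^{1,q}(0,T;\mathbb R^d)$, $q>1$, assigned to the task $y$ costs

$$G(X,y):=\int_0^TL(X(t),\dot X(t),y)\,dt+\phi(X(T),y).$$

Here $\phi$ is Borel, and $L$ is continuous and is convex with $q$-growth in its second variable. For $\gamma\in\Pi(\mu_0,\nu_0)$, let $\gamma^x$ be the conditional law of $y$ given $x$, and set

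$$v(x,y):=\inf_{X(0)=x}G(X,y),\qquad v_\gamma(x):=\inf_{X(0)=x}\int G(X,y)\,d\gamma^x(y).$$

The coupled and decoupled problems are, respectively,

$$(\mathcal P)\quad\inf_{\gamma\in\Pi(\mu_0,\nu_0)}I(\gamma),\qquad I(\gamma):=\int v\,d\gamma,$$

$$(\mathcal Q)\quad\inf_{\gamma\in\Pi(\mu_0,\nu_0)}J(\gamma),\qquad J(\gamma):=\int v_\gamma\,d\mu_0.$$

To avoid assuming that $v_\gamma$ is measurable, we read $J$ as an upper integral, the infimum of the integrals of measurable majorants. This is the ordinary integral whenever $v_\gamma$ is measurable.

The next result is deduced in [2] from the density of transport maps (Gangbo [5], Ambrosio [1]; see Pratelli [8] for the equality of the Monge and Kantorovich values in Polish spaces). We keep the classical idea of matching a plan on small cells, and construct the required map directly. The construction combines a special case of Sierpiński's splitting theorem [9], proved below, with nested partitions as in Skorokhod [10].

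**Proposition 3.1** (Carlier and Lachapelle). *In the setting of this section, suppose that $v$ is continuous and $\mu_0$ has no atoms. Then $\inf(\mathcal Q)=\min(\mathcal P)$. The solutions of $(\mathcal Q)$ are exactly the solutions $\gamma$ of $(\mathcal P)$ for which*

$$v_\gamma(x)=\int v(x,y)\,d\gamma^x(y)\quad\text{for }\mu_0\text{-a.e. }x. \tag{3.1}$$

*They include every solution of $(\mathcal P)$ induced by a transport map.*

*Proof.* All plans are supported in one compact set, so $I$ is narrowly continuous and $(\mathcal P)$ has a solution by Prokhorov's theorem. Since $G(X,y)\geq v(X(0),y)$, the left side of (3.1) is at least the right side, which is measurable and essentially bounded. Hence $J(\gamma)\geq I(\gamma)$, with equality exactly when (3.1) holds. Equality holds for a plan induced by a map, since $\gamma^x$ is then a Dirac mass. All the assertions therefore follow if, for each plan $\gamma$ and each $\delta>0$, we find a Borel map $S$ with

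$$S_\sharp\mu_0=\nu_0,\qquad\int v(x,S(x))\,d\mu_0(x)\leq I(\gamma)+\delta. \tag{3.2}$$

**Splitting.** The diagonal is $\mu_0\otimes\mu_0$-negligible. For $x\neq x'$, we have $e\cdot x\neq e\cdot x'$ for Lebesgue-almost every $e\in\mathbb R^d$. By Fubini's theorem, some $e$ satisfies $(\mu_0\otimes\mu_0)\{e\cdot x=e\cdot x'\}=0$. Every hyperplane $\{e\cdot x=t\}$ is then $\mu_0$-negligible, so $t\mapsto\mu_0(E\cap\{e\cdot x\leq t\})$ is continuous for every Borel set $E$. Thus $E$ can be cut into finitely many Borel pieces with any prescribed nonnegative masses summing to $\mu_0(E)$.

**The map.** Take a half-open cube $R$ containing both supports, and let $\mathcal D_n$ be its partition into $2^{nd}$ equal half-open cubes. Choose $N$ so that $v$ oscillates by at most $\delta$ on $\overline A\times\overline D$ for all $A,D\in\mathcal D_N$.

For each $A\in\mathcal D_N$, start from $A_R:=A$. Recursively, split each set $A_D$ into pieces indexed by the dyadic children of $D$, in such a way that

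$$\mu_0(A_D)=\gamma(A\times D)\quad\text{for every }D\in\textstyle\bigcup_n\mathcal D_n.$$

This is possible because the prescribed masses add up correctly at each stage. For $A\in\mathcal D_N$ and $D\in\mathcal D_n$, let $S_n$ map $A_D$ to the centre $y_D$ of $D$. The partitions are nested, so $S_n$ converges uniformly on $R$ to a Borel map $S$ with $S(A_D)\subset\overline D$. Set $S=0$ outside $R$. For every continuous $f$,

$$\int f(S)\,d\mu_0=\lim_n\sum_{D\in\mathcal D_n}f(y_D)\,\nu_0(D)=\int f\,d\nu_0,$$

so $S_\sharp\mu_0=\nu_0$. Finally,

$$\int v(x,S(x))\,d\mu_0(x)\leq\sum_{A,D\in\mathcal D_N}\gamma(A\times D)\max_{\overline A\times\overline D}v\leq I(\gamma)+\delta,$$

which proves (3.2). □
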